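# Recovering item scores from topic-biased raters when the topics are hidden

Claude

*Autonomous unpublished manuscript*

**Abstract** A user may rate faithfully on some topics and dishonestly on others. Topic-biased reputation algorithms address this, but they must be told the topics, and their convergence theorems do not bound the distance to the true scores. We give such bounds for hidden topics and arbitrary collusion. Suppose that $n$ users give $N$ bounded ratings to $m$ items, that honest ratings are independent and unbiased, and that the pattern of honesty has rank at most $K$. If the honest fraction of every item's raters exceeds $1/2$ by a fixed margin, a parameter-free semidefinite program has mean squared error $O(K(n+m)/N)$ on every rating graph. For $K\ge2$ this rate is minimax optimal on biregular graphs. For a fixed honest fraction below $1/2$, a second program returns a bounded list of scores per item with error $O(\sqrt{K(n+m)/N})$. The square root is unavoidable on large complete graphs with $2\le K\le m\le n$, although it disappears when the topics are known. Finally, on complete graphs with an honest majority, a family of expertise patterns permits consistent recovery exactly when its VC dimension is finite, and the first program succeeds for every such family.

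**Keywords** User reputation · Topic-biased model · Rating system · Collusion · Minimax rate

## 1 Introduction

A rating system turns users' ratings into item scores. Since averages are easy to manipulate, many systems weight each user by a reputation. Li, Li, King, Lyu and Yu [16] observed that reputation varies across topics. Their topic-biased model (TBM) gives user $i$'s rating of item $j$ the weight

$$W_{ij}=\sum_{k=1}^K c_{ik}b_{jk},\tag{1}$$

where $c_{ik}$ is the user's reputation on topic $k$ and $b_{jk}$ is the item's membership in that topic. They proved convergence and studied accuracy and robustness by experiment.

This leaves the motivating question open: *when users are trustworthy only on some topics, can the true scores be recovered?* Every user may be dishonest somewhere. Moreover, the topics that matter need not be visible, since the items that a coalition is paid to promote form no published category. We formalize the question as follows.

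**Definition 1.1** (*Reliable system*) Fix a bipartite rating graph with $n$ users, $m$ items and $N$ edges. Item $j$ has a set $M_j$ of $d_j\ge1$ raters and a true score $\mu_j$. The honest ratings $X_{ij}\in[0,1]$ are independent, with $\mathbb EX_{ij}=\mu_j$. An adversary sees all of them and chooses the reported ratings $R_{ij}\in[0,1]$.

A matrix $W\in[0,1]^{n\times m}$ has *level* $\alpha$ if $\sum_{i\in M_j}W_{ij}\ge\alpha d_j$ for all $j$. The system is *$(K,\alpha)$-reliable* if there is always a $W$ of rank at most $K$ and level $\alpha$ that vanishes wherever $R_{ij}\ne X_{ij}$.

The basic example is a *single-topic system*. Its items are partitioned into $K$ topics, and each topic has its own set of honest users. Definition 1.1 also allows overlapping topics.

An algorithm sees only the graph and $R$. The error of its scores $r$ is

$$\operatorname{err}(r)=\frac1N\sum_jd_j(r_j-\mu_j)^2 .$$

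If it returns a list for each item, $r_j$ denotes the entry nearest to $\mu_j$. Put $\Delta=K(n+m)/N$. For fixed $\alpha$, our contributions are the following.

- **Honest majority.** If $\alpha>1/2$, error $O(\Delta)$ is attainable in polynomial time on every graph, without knowing the topics, $K$ or $\alpha$ (Theorem 1). For $K\ge2$ and $\alpha<1$, the minimax error on every biregular graph is of order $\min(1,\Delta)$ (Theorem 3).
- **Honest minority.** If $\alpha>1/(L+1)$ and $K,\alpha$ are given, lists of size $L$ attain error $O(\sqrt\Delta)$ in polynomial time (Theorem 2). For every $\alpha<1/2$, no bounded list size avoids the square root in the setting of Table 1 (Theorem 4).
- **Other models of expertise.** On complete graphs with an honest majority, the first algorithm is consistent for every family of expertise patterns for which any algorithm is (Theorem 5).

**Table 1** Minimax error for single-topic systems on the complete graph, with $2\le K\le m\le n$, fixed $\alpha$ and large $n$

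| Honest fraction | Topics known | Topics hidden |
|---|---|---|
| $1/2<\alpha<1$, one score per item | $\Theta(K/m)$ | $\Theta(K/m)$ |
| $\alpha<1/2$, lists of fixed size $L\ge2/\alpha$ | $O(K/m)$ | $\Theta(\sqrt{K/m})$ |

Section 2 reviews earlier work. Section 3 gives the algorithms and their guarantees. Section 4 proves the lower bounds, Sect. 5 treats general expertise patterns, and Sect. 6 concludes.

## 2 Related work

### 2.1 Reputation-based algorithms

Iterative reputation algorithms alternate between scores and user weights [5, 15, 17], and TBM [16] makes the weights depend on given topics. The theorems of [16, 17] concern convergence, as does the contraction theorem for the recent topic-aware scheme of [22]. Kim et al. [12] allow unknown task types and obtain optimal sample complexity for binary labels. Their workers err independently and are never worse than chance, so collusion is excluded.

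### 2.2 Estimation with adversarial raters

With one topic and a complete graph, our problem is robust mean estimation [6, 14], or its list-decodable version when $\alpha\le1/2$ [4, 23]. The closest result for incomplete graphs is due to Hu and Reingold [10]. They allow correlated and unbounded ratings, and obtain the optimal dependence on a small corrupted fraction. However, they assume one set of corrupted users, smaller than half of every item's rater set. The adversarial crowdsourcing models of [13, 20, 24] likewise assume users who are reliable throughout. Such methods can be run topic by topic only if the topics are known and disjoint.

At the other extreme, cellwise contamination [3, 19] imposes no pattern on the corrupted entries. For independent ratings its error does not tend to zero. To our knowledge, the rates for a hidden low-rank pattern were not known.

### 2.3 Techniques

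We borrow several ideas. Comparing two candidate sets of honest users on their overlap is standard [23], as is turning such a comparison into a convex relaxation [9]. Ellipsoid constraints appear in [4], and Grothendieck's inequality is applied to sparse graphs in [7]. Forcing coverage by mixing in the true solution is an idea from list-decodable regression [11]. The main new step is to control the *weights* in the factorization norm of [18], so that two unrelated topic structures can be tested against each other.

## 3 Model

We present the algorithms (Sect. 3.1), illustrate them (Sect. 3.2) and analyze their accuracy (Sect. 3.3). Table 2 lists the notation. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

**Table 2** Notation

| Symbol | Description |
|---|---|
| $A_j$ | Column $j$ of a matrix $A$ |
| $\circ$ | Entrywise product |
| $Z$ | The noise $X_{ij}-\mu_j$ on edges, and zero elsewhere |
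| $\mathcal Q_K$ | Positive semidefinite $n\times n$ matrices with diagonal entries at most $K$ |
| $Q[M_j]$ | Principal submatrix of $Q$ on $M_j$ |
| $\tau$ | $\sqrt{50(n+m)}$ |

### 3.1 Hidden-topic model and algorithms

For real $K\ge1$, let

$$\mathcal W_K=\{W\in[0,1]^{n\times m}:\text{ some }Q\in\mathcal Q_K\text{ has }W_jW_j^\top\preceq Q\text{ for all }j\}.$$

By Lemma 1 below, this compact set contains every TBM weight matrix (1) with entries in $[0,1]$. We also allow weight on altered ratings, and measure it by the *leakage*

$$\ell(W)=\frac1N\sum_j\frac1{d_j}\Big(\sum_{i\in M_j}W_{ij}|R_{ij}-X_{ij}|\Big)^2 .$$

Vectors indexed by $M_j$ are extended by zero when necessary. For matrices supported on the edges, define two norms:

$$\|A\|_{1,2}^2=\sum_j\frac{\|A_j\|_1^2}{d_j},\qquad \|A\|_{\rm co}^2=\max_{Q\in\mathcal Q_1}\sum_j\frac{A_j^\top QA_j}{d_j}.$$

The second is large when a coalition's residuals point in a common direction.

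A *proposal* for item $j$ is a triple $(x,w,e)$. It consists of a score $x\in\{0,1/N,\dots,1\}$, weights $w\in[0,1]^{M_j}$ and a vector $e\in\mathbb R^{M_j}$ that is claimed to be noise. Its *remainder* is

$$f=w\circ(R_j-x\mathbf 1)-e .$$

An *explanation* $\nu$ assigns to each item a finitely supported nonnegative measure $\nu_j$ on proposals, with total mass $|\nu_j|$. It has three costs:

$$\begin{aligned}
\kappa(\nu)&=\min\Big\{\kappa:\text{ some }Q\in\mathcal Q_\kappa\text{ has }\int ww^\top d\nu_j\preceq Q[M_j]\text{ for all }j\Big\},\\
\lambda(\nu)&=\max_{Q\in\mathcal Q_1}\sum_j\frac1{d_j}\int e^\top Qe\,d\nu_j,\\
\rho(\nu)&=\sum_j\frac1{d_j}\int\|f\|_1^2\,d\nu_j .
\end{aligned}$$

They measure the effective number of topics, the coordination in the claimed noise, and what is left unexplained. Each is monotone, subadditive and positively homogeneous in $\nu$. Write

$$\operatorname{cost}_K(\nu)=\tau^2\kappa(\nu)+K\lambda(\nu)+\rho(\nu).$$

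**Algorithm 1** (no parameters)

1. Consider explanations with $\lambda(\nu)\le\tau^2$ in which each $\nu_j$ is a probability measure on proposals satisfying $\sum_iw_i\ge d_j/2$. Among them, minimize $\tau^2\kappa(\nu)+\rho(\nu)$ to additive accuracy 1.
2. Output $r_j=\int x\,d\nu_j$.

**Algorithm 2** (parameters $K$, $L$ and a margin $\gamma$)

1. Put $\beta=\gamma/4$ and $u_{ij}=\int w_i\,d\nu_j$. Over all explanations, maximize to additive accuracy 1
$$J(\nu)=\sum_j\Big[\sum_{i\in M_j}\min(1,u_{ij})-\beta d_j|\nu_j|\Big]-\frac{\operatorname{cost}_K(\nu)}{\beta\sqrt\Delta}.$$
Then replace $\nu_j$ by zero whenever $|\nu_j|>1/\beta$. This can only increase $J$.
2. Set $\hat R_{ij}=u_{ij}^{-1}\int w_ix\,d\nu_j$ if $u_{ij}\ge1/2$, and $\hat R_{ij}=R_{ij}$ otherwise.
3. For each $j$, repeatedly choose a shortest closed interval that contains more than $d_j/(L+1)$ of the values $\hat R_{ij}$ and is disjoint from those already chosen. When none remains, output the midpoints.

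Every list has between 1 and $L$ entries, all in $[0,1]$.

Both algorithms run in polynomial time. By Jensen's inequality, merging proposals with the same $x$ into their barycenter increases no cost. It also preserves the masses and the $u_{ij}$. So one proposal per pair $(j,x)$ suffices, with mass $p$ and variables $\bar w=pw$ and $\bar e=pe$. By semidefinite duality, $\lambda(\nu)$ is the least trace of a diagonal matrix dominating $\sum_{j,x}\bar e\bar e^\top/(p\,d_j)$.

Schur complements therefore express all three costs by linear matrix inequalities of polynomial size. The resulting programs are strictly feasible: take uniform masses, $w=\frac34\mathbf 1$ and $e=0$. Their variables can be polynomially bounded, so standard semidefinite programming applies.

### 3.2 A toy example

Let all users rate all items, let honest ratings be fair coin flips, and let a quarter of the users always report 1. At the true scores $\mu_j=1/2$, every residual has absolute value $1/2$. All six divergence functions of [16] then give every user the same reputation, whatever the topics, and an equally weighted average is about $5/8$.

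The coalition is nevertheless visible. Its residuals have squared norm $\|\cdot\|_{\rm co}^2=nm/64$, which exceeds $\tau^2$ in a large system.

Controlling this norm alone would not suffice. Discarding a random half of the honest zeros also leaves uncoordinated residuals, now around the false score $2/3$. Such weights have no topic structure, and the cost $\kappa$ is there to exclude them.

### 3.3 Accuracy of the algorithms

The first lemma is known [18]. We include a short proof.

**Lemma 1** *The set $\mathcal W_K$ is convex and contains every $W\in[0,1]^{n\times m}$ of rank at most $K$.*

*Proof* Convexity follows from $(\mathbb Ew)(\mathbb Ew)^\top\preceq\mathbb Eww^\top$.

Let $W$ have rank $k\ge1$. Choose a probability vector $p$ that maximizes the determinant of $\Sigma=\sum_jp_jW_jW_j^\top$ on the column space of $W$. Differentiating towards column $j$ gives $W_j^\top\Sigma^{-1}W_j\le k$. Hence $W_jW_j^\top\preceq k\Sigma$, and $k\Sigma\in\mathcal Q_k$. □

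Next, honest noise still looks like noise after any reweighting from $\mathcal W_K$, even one chosen after seeing it. Define

$$\Phi(A)=\min_{\|E\|_{\rm co}\le\tau}\|A-E\|_{1,2},\qquad\Psi(A)=\max_{W\in\mathcal W_K}\Phi(W\circ A).$$

**Lemma 2** *On every rating graph, $\mathbb E\Psi(Z)^2\le4K\tau^2$.*

The proof is in the Appendix.

Now let $W\in\mathcal W_K$ be any matrix, possibly depending on $X$ and $R$. Put $\varphi=\Psi(Z)+\sqrt{N\ell(W)}+1$. On the edges we can write

$$W_{ij}(R_{ij}-\mu_j)=E_{ij}+F_{ij},\qquad\|E\|_{\rm co}\le\tau,\qquad\|F\|_{1,2}\le\varphi-1.\tag{2}$$

Since $K\tau^2=50N\Delta$, Lemma 2 gives

$$\mathbb E\,[K\tau^2+\varphi^2]\le CN\big(\Delta+\mathbb E\ell(W)\big).\tag{3}$$

Let $\nu_j^*$ be the unit mass at $(x_j,W_j|_{M_j},E_j)$, where $x_j$ is a grid point nearest to $\mu_j$. The remainder of this proposal is $F_j+(\mu_j-x_j)W_j|_{M_j}$, and $|\mu_j-x_j|\le1/N$. Therefore

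$$\kappa(\nu^*)\le K,\qquad\lambda(\nu^*)\le\tau^2,\qquad\rho(\nu^*)\le\varphi^2.\tag{4}$$

The central lemma says that a cheap explanation is accurate wherever its weights overlap $W$.

**Lemma 3** *For any explanation $\nu$, let $H_j=d_j^{-1}\int\langle W_j,w\rangle^2(x-\mu_j)^2\,d\nu_j$. Then*

$$\sum_jH_j\le4\Big(\operatorname{cost}_K(\nu)+\varphi^2\max_j|\nu_j|\Big).$$

*Proof* For each proposal,

$$\begin{aligned}
\langle W_j,w\rangle(x-\mu_j)&=\sum_{i\in M_j}w_iW_{ij}(R_{ij}-\mu_j)-\sum_{i\in M_j}W_{ij}w_i(R_{ij}-x)\\
&=\langle w,E_j\rangle+\langle w,F_j\rangle-\langle W_j,e\rangle-\langle W_j,f\rangle .
\end{aligned}$$

Let $Q$ attain $\kappa(\nu)$, and let $Q^*$ witness $W\in\mathcal W_K$. Then

$$\sum_j\frac1{d_j}\int\langle w,E_j\rangle^2d\nu_j\le\sum_j\frac{E_j^\top QE_j}{d_j}\le\kappa(\nu)\tau^2,$$

$$\sum_j\frac1{d_j}\int\langle W_j,e\rangle^2d\nu_j\le\sum_j\frac1{d_j}\int e^\top Q^*e\,d\nu_j\le K\lambda(\nu).$$

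All weights lie in $[0,1]$. So the corresponding sums for $\langle w,F_j\rangle$ and $\langle W_j,f\rangle$ are at most $\varphi^2\max_j|\nu_j|$ and $\rho(\nu)$. Finally, the square of a sum of four terms is at most four times the sum of their squares. □

**Theorem 1** *Let $K\ge1$ and $\gamma>0$. Suppose that $W\in\mathcal W_K$, possibly depending on $X$ and $R$, has level $1/2+\gamma$. On every rating graph, Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(r)\le\frac C{\gamma^2}\Big(\frac{K(n+m)}N+\mathbb E\ell(W)\Big).$$

*In particular, its expected error on a $(K,1/2+\gamma)$-reliable system is at most $C\Delta/\gamma^2$.*

*Proof* By (4), $\nu^*$ is feasible. Thus the computed $\nu$ has $\operatorname{cost}_K(\nu)\le2K\tau^2+\varphi^2+1$. Each of its proposals satisfies

$$\langle W_j,w\rangle\ge\sum_{i\in M_j}(W_{ij}+w_i-1)\ge\gamma d_j .$$

Jensen's inequality and Lemma 3 give

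$$\gamma^2N\operatorname{err}(r)\le\sum_jH_j\le4(2K\tau^2+2\varphi^2+1).$$

Now apply (3). The last assertion follows from Lemma 1. □

Since Algorithm 1 has no parameters, the bound holds for the best choice of $K$, topics and reputations at once. We turn to systems without an honest majority.

**Theorem 2** *Let $K\ge1$, $\gamma>0$, and let $L$ be a positive integer. Suppose that $W\in\mathcal W_K$, possibly depending on $X$ and $R$, has level $\alpha=1/(L+1)+\gamma$. On every rating graph, the lists of Algorithm 2 satisfy*

$$\mathbb E\operatorname{err}\le\frac C{\gamma^2}\Big(\sqrt\Delta+\frac{\mathbb E\ell(W)}{\sqrt\Delta}\Big).$$

*In particular, their expected error on a $(K,\alpha)$-reliable system is at most $C\sqrt\Delta/\gamma^2$.*

*Proof* The error never exceeds 1, so assume $\sqrt\Delta\le\beta^2$. From $J(\nu)\ge J(0)-1=-1$ we obtain

$$\operatorname{cost}_K(\nu)\le2N\beta\sqrt\Delta.\tag{5}$$

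Call item $j$ *uncovered* if $\sum_{i\in M_j:\,u_{ij}<1/2}W_{ij}>2\beta d_j$. Consider adding $\nu_j^*/2$ to $\nu_j$ for every uncovered item. For each such item, the first sum in its bracket in $J$ gains at least $\beta d_j$, and the mass penalty grows by $\beta d_j/2$. By (4), the total cost grows by at most $(2K\tau^2+\varphi^2)/2$. Since $J$ cannot increase by more than 1,

$$\sum_{j\text{ uncovered}}d_j\le\frac{2K\tau^2+\varphi^2+2}{\beta^2\sqrt\Delta}.\tag{6}$$

For any other item, put $\eta_j=\sqrt{H_j/(\beta d_j)}$. By Cauchy–Schwarz and $|\nu_j|\le1/\beta$,

$$\sum_{i\in M_j:\,u_{ij}\ge1/2}W_{ij}|\hat R_{ij}-\mu_j|\le2\int\langle W_j,w\rangle|x-\mu_j|\,d\nu_j\le2d_j\eta_j .$$

Let $I=[\mu_j-2\eta_j/\beta,\ \mu_j+2\eta_j/\beta]$. By Markov's inequality, the users in this sum whose values fall outside $I$ have total $W$-weight at most $\beta d_j$. Hence $I$ contains at least $(\alpha-3\beta)d_j>d_j/(L+1)$ of the values.

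Some chosen interval must meet $I$, since otherwise Step 3 would not have stopped. The first one that does is no longer than $I$, because $I$ was still available. Its midpoint is therefore within $4\eta_j/\beta$ of $\mu_j$.

By Lemma 3 and (5), these items contribute to $N\operatorname{err}$ at most

$$\frac{16}{\beta^3}\sum_jH_j\le\frac{128N\sqrt\Delta}{\beta^2}+\frac{64\varphi^2}{\beta^4}\le\frac{128N\Delta+64\varphi^2}{\beta^2\sqrt\Delta}.$$

Add (6) and apply (3). □

The threshold $1/(L+1)$ cannot be lowered. If $L+1$ equal groups report $L+1$ different constants, any of the groups could be the honest one.

## 4 Optimality of the rates

### 4.1 Honest majority

We begin with a standard two-point argument for one item.

**Lemma 4** *Let $0<\varepsilon<1$, and split the $d$ raters of an item into groups of sizes $g_k$. There are a prior on the true score and an adversary, which alters only groups of total size at most $\varepsilon d$, under which every estimator has mean squared error at least $\varepsilon^2d/(64\sum_kg_k^2)$.*

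*Proof* Put $\delta^2=\varepsilon^2d/(8\sum_kg_k^2)\le1/8$. Let honest ratings be Bernoulli, with mean chosen uniformly from $\{1/2,1/2+\delta\}$. By Pinsker's inequality, the two laws of a group of size $g$ have total variation distance at most $\delta\sqrt{2g}$.

Under the smaller mean, the adversary does nothing. Under the larger mean, it couples the groups independently and maximally with fair coins. The groups on which the coupling disagrees have expected total size at most

$$\delta\sum_kg_k\sqrt{2g_k}\le\delta\sqrt{2d\textstyle\sum_kg_k^2}=\varepsilon d/2 .$$

The adversary reports the fair coins if this size is at most $\varepsilon d$, and does nothing otherwise. By Markov's inequality, the two laws of the reports are within total variation distance $1/2$. The risk is thus at least $\frac12\cdot\frac12\cdot\frac{\delta^2}2=\delta^2/8$. □

**Theorem 3** *Let $K\ge2$ be an integer and $0<\varepsilon<1$. Take any graph in which each user rates at most $D$ items. Every estimator has, on some $(K,1-\varepsilon)$-reliable system, expected error at least*

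$$c\,\varepsilon^3\max\Big\{\min\Big(1,\frac KD\Big),\ \frac1N\sum_j\min(d_j,K)\Big\}.$$

*The first bound holds even for single-topic systems with known topics.*

*Proof* For the first bound, put $p=\min\{1/(K-1),\varepsilon/(4D)\}$. Colour the items independently, giving each of $K-1$ colours probability $p$ and leaving the item uncoloured otherwise.

Call a rater of a coloured item *shared* if that user rates another item of the same colour. This has probability at most $\varepsilon/4$. Call a coloured item $j$ *active* if at most $\varepsilon d_j/2$ of its raters are shared. By Markov's inequality, a coloured item is active with probability at least $1/2$. So we can fix a colouring with

$$\sum_{j\text{ active}}d_j\ge\frac{(K-1)pN}2\ge\frac{\varepsilon N}{16}\min\Big(1,\frac KD\Big).$$

The active items of each colour form a topic. The remaining items form one more topic, on which everyone is honest.

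On active items, shared raters report 0. To the other raters apply Lemma 4 with singleton groups and parameter $\varepsilon/2$, independently for each item. An unshared rater rates nothing else in the topic, so declaring that user dishonest on the topic affects no other item. The system therefore has level $1-\varepsilon$. The items are independent under the prior, so each active item has risk at least $\varepsilon^2/256$.

For the second bound, split the users into $K$ classes, and let $g_{jk}$ count the raters of $j$ in class $k$. Apply Lemma 4 independently to every item with these groups. The indicator matrix of unaltered classes has at most $K$ distinct rows, so the system is $(K,1-\varepsilon)$-reliable. The risk is at least

$$\frac{\varepsilon^2}{64N}\sum_j\frac{d_j^2}{\sum_kg_{jk}^2}.$$

For a uniformly random split, $\mathbb E\sum_kg_{jk}^2\le d_j+d_j^2/K\le2d_j^2/\min(d_j,K)$. By Jensen's inequality, some split gives the claim. □

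On a biregular graph, $D=N/n$ and $d_j=N/m$. Theorems 1 and 3 then show that the minimax error is of order $\min(1,\Delta)$ for every fixed $\alpha\in(1/2,1)$ and all $K\ge2$.

### 4.2 Honest minority

Without a majority, the same ratings can have many valid explanations whose topics cross one another. This slows the rate.

**Theorem 4** *Fix $0<\alpha<1/2$ and a list size $L$. There are $c,n_0>0$, depending only on $\alpha$ and $L$, with the following property. On the complete graph with $n\ge n_0$, for every integer $K\ge2$, every estimator returning lists of size $L$ has expected error at least*

$$c\,\min\big(1,\sqrt{K/m}\big)$$

*on some $(K,\alpha)$-reliable single-topic system.*

*Proof* Put $q=L+1$, $K'=\min(K-1,m)$ and $t=\lfloor\sqrt{m/K'}\rfloor$. Arrange $K't^2$ of the items in $K'$ grids $\{0,\dots,t-1\}^2$. Each grid has $q^2t$ labelled *lines*, some of them empty:

$$\{(y,z):z+sy=a\},\qquad s\in\{0,\dots,q-1\},\quad a\in\{0,\dots,qt-1\}.$$

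Each grid item lies on one line of each slope $s$, and two items share at most one line.

*The ratings.* Fix $p$ with $\alpha/(1-\alpha)<p<1$. A set $U_0$ of $\lceil\alpha n\rceil$ users reports 0 everywhere. Every other user joins each line independently with probability $p$, reports 0 outside the grids, and on a grid item reports

$$R_{ij}=q^{-2}\sum_{s=0}^{q-1}s\cdot\mathbf 1[\,i\text{ joined the line of slope }s\text{ through }j\,].$$

Call a line *large* if at least $\alpha n$ users joined it. Since $p(1-\alpha)>\alpha$, for $n\ge n_0$ all $q$ lines through a given item are large with probability at least $1/2$.

*The truth.* Independently of everything above, select one line uniformly in each grid. Condition on the selected lines and their members.

Each large selected line becomes a topic whose honest users are its members. Their ratings on its items depend on disjoint sets of unconditioned coin flips. If the slope is $s$, these ratings are therefore independent with common mean

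$$\mu^{(s)}=q^{-2}\Big(s+p\sum_{s'\ne s}s'\Big),$$

which we take as the true score. All remaining items form one topic, with true score 0 and honest users $U_0$. Set $X_{ij}=R_{ij}$ on honest pairs and $X_{ij}=\mu_j$ elsewhere. Conditionally, this is a $(K,\alpha)$-reliable single-topic system.

*The error.* The $q$ values $\mu^{(s)}$ are spaced $(1-p)/q^2$ apart. A list of $q-1$ numbers therefore misses one of them by at least $(1-p)/(2q^2)$. The selection is independent of the memberships, and hence of the lists. So for each grid item, the line with a missed slope is selected with probability at least $1/(q^2t)$. Averaged over our systems, the error is at least

$$\frac{K't^2}m\cdot\frac12\cdot\frac1{q^2t}\cdot\frac{(1-p)^2}{4q^4}\ge\frac{(1-p)^2}{16q^6}\sqrt{\frac{K'}m}.\qquad\square$$

The loss is caused by hiding the topics. When they are known, the argument of [23] applies to each topic separately, as we now recall.

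For a topic with $m_k$ items, let $R_i$ be user $i$'s vector of ratings on it. Call a pair $(T,x)$ plausible if $|T|\ge\alpha n$, $x\in[0,1]^{m_k}$, and

$$\Big\|\sum_{i\in T'}(R_i-x)\Big\|_2^2\le Cn(n+m_k)\quad\text{for all }T'\subseteq T.$$

By a sub-Gaussian union bound, the true pair is plausible with probability at least $1-e^{-m_k}$. Take a maximal family of plausible pairs with pairwise overlaps at most $\alpha^2n/2$. By Cauchy–Schwarz it has at most $2/\alpha$ members. If the true pair is plausible, it overlaps one of them in more than $\alpha^2n/2$ users. Summing over that overlap gives $\|x-\mu\|_2^2=O(\alpha^{-4}(1+m_k/n))$ on the topic. The overall error is $O(\alpha^{-4}(K/m+1/n))$, which completes Table 1.

## 5 General patterns of expertise

### 5.1 A characterization

Topics are only one possible description of expertise. Let $\mathcal F$ be any family of subsets of a universe of possible items, such as the halfspaces of a feature space. An *$\mathcal F$-system with margin* $\gamma\in(0,1/2)$ has a complete rating graph. Each user is honest on the items in some member of $\mathcal F$, and every item lies in at least $(1/2+\gamma)n$ of these sets. As before, the adversary may choose the sets after seeing $X$.

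**Theorem 5** *If $\mathcal F$ has finite VC dimension $v$, then on every $\mathcal F$-system with margin $\gamma$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(r)\le\frac C{\gamma^2}\Big(\frac1n+\frac1m\Big)^{2/(v+2)}.$$

*If the VC dimension is infinite, then for all $n$ and $m$ every estimator has expected error at least $(1/2-\gamma)^2/64$ on some such system, even if it knows $\mathcal F$ and the items.*

*Proof* Put $h=1/n+1/m$ and $\eta=4e\,h^{1/(v+2)}$. We may assume $\eta\le\gamma/2$, since otherwise the bound is trivial. Let $A\in\{0,1\}^{n\times m}$ record the users' sets.

Haussler's theorem [8] states that, under any probability distribution, a family of VC dimension $v$ has an $\eta$-cover in $L_1$ of size at most $e(v+1)(2e/\eta)^v$. This is at most $K:=e\,h^{-v/(v+2)}$. Given a distribution $\pi$ on the items, replace each row of $A$ by its representative in the cover. This gives a binary matrix $A'$ of rank at most $K$ with $\sum_j\pi_j\|A_j-A'_j\|_1\le\eta n$.

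By the minimax theorem, some convex combination $W$ of such matrices has $\|A_j-W_j\|_1\le\eta n$ for *every* $j$. By Lemma 1, $W\in\mathcal W_K$. It has level $1/2+\gamma/2$ and leakage at most $\eta^2$. Theorem 1 bounds the error by $C\gamma^{-2}(Kh+\eta^2)$, as required.

For the converse, choose $m$ items shattered by $\mathcal F$, so that every pattern of honesty is allowed. Apply Lemma 4 independently to each item, with singleton groups and $\varepsilon=1/2-\gamma$. □

### 5.2 Discussion

#### 5.2.1 User reputation

Accurate scores also give accurate reputations in the sense of [16]. Take any topic distributions $(b_{jk})_k$. With sums over the items that user $i$ rated, put

$$n_{ik}=\sum_jb_{jk},\qquad\mathcal D_{ik}(r)=\frac1{n_{ik}}\sum_jb_{jk}|R_{ij}-r_j|\quad(n_{ik}>0).$$

Up to its damping factor, $\mathcal D_{ik}$ is the divergence used by TB-$L_1$-AVG. Jensen's inequality gives

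$$\frac1N\sum_{i,k}n_{ik}\big(\mathcal D_{ik}(r)-\mathcal D_{ik}(\mu)\big)^2\le\operatorname{err}(r).$$

Under the conditions of Theorem 1, one run of Algorithm 1 therefore estimates these reputations for every choice of topics simultaneously.

#### 5.2.2 Limitations

The guarantees need bounded, independent honest ratings. They concern average error, since a single item can be a topic of its own. The second lower bound in Theorem 3 uses overlapping topics, so single-topic systems may admit a better rate when $m$ is much larger than $n$. We have not optimized the dependence on $\gamma$. The programs, though polynomial, are much slower than the iterations of [16].

## 6 Conclusion

Under the assumptions of Definition 1.1, item scores can be recovered from colluding, topic-biased users without knowing the topics. With an honest majority, the optimal error on biregular graphs is of order $\min(1,K(n+m)/N)$ for $K\ge2$. On complete graphs, the same algorithm handles every family of expertise patterns that permits recovery. With an honest minority, short lists remain accurate, but in the setting of Table 1 hidden topics slow the optimal rate to $\sqrt{K/m}$. The exact list rate on general graphs, and at $\alpha=1/2$, remains open.

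## 7 Appendix: Proof of Lemma 2

We use three standard facts.

- *Little Grothendieck inequality* [2]. For $M\succeq0$, $\max_{Q\in\mathcal Q_1}\operatorname{tr}(MQ)\le\frac\pi2\max_{y\in\{\pm1\}^n}y^\top My$.
- *Gaussian Poincaré inequality.* A 1-Lipschitz function of independent $N(0,\sigma^2)$ variables has variance at most $\sigma^2$.
- *Sudakov–Fernique inequality* [1, Theorem 2.2.3]. If almost surely bounded Gaussian processes $U,V$ have equal means and $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$ for all $s,t$, then $\mathbb E\sup U\le\mathbb E\sup V$.

*Step 1: Gaussian noise.* Since $|Z_{ij}|\le1$ and $\mathbb EZ_{ij}=0$, there are independent uniform signs $\xi_{ij}$ with $\mathbb E[\xi_{ij}\mid Z]=Z_{ij}$. On the edges put $G_{ij}=\sqrt{\pi/2}\,\xi_{ij}|g_{ij}|$, using fresh standard normal variables $g_{ij}$. The $G_{ij}$ are independent $N(0,\pi/2)$, and $\mathbb E[G\mid Z]=Z$. The function $\Psi$ is nonnegative and convex, so

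$$\mathbb E\Psi(Z)^2\le\mathbb E\Psi(G)^2.$$

*Step 2: no reweighting.* For a fixed sign vector $y$, the sum $\sum_j\langle y,G_j\rangle^2/d_j$ has law $\frac\pi2\chi^2_m$. Also $\mathbb E\exp(\chi_m^2/4)=2^{m/2}$. The expected maximum over the $2^n$ sign vectors is therefore at most $2\pi\ln2^{n+m/2}$. By the little Grothendieck inequality,

$$\mathbb E\|G\|_{\rm co}^2\le\pi^2(\ln2)(n+m)\le\tau^2/6.\tag{7}$$

The norm $\|\cdot\|_{1,2}$ is at most the Frobenius norm, so $\Phi$ and $\Psi$ are 1-Lipschitz. Hence $\operatorname{Var}\Psi(G)\le\pi/2$ and $\operatorname{Var}\Phi(\sqrt3G)\le3\pi/2$.

By (7) and Markov's inequality, $\Phi(\sqrt3G)=0$ with probability at least $1/2$. Its variance is thus at least half its squared mean, which gives

$$\mathbb E\Phi(\sqrt3G)\le\sqrt{3\pi}.\tag{8}$$

*Step 3: separating the weights.* For $Y$ supported on the edges, put $\delta_j=\|Y_j\|_\infty$ and $S(Y)=\max_{\|E\|_{\rm co}\le\tau}\langle Y,E\rangle$. The dual unit ball of $\|\cdot\|_{1,2}$ is $\mathcal Y=\{Y:\sum_jd_j\delta_j^2\le1\}$. By the minimax theorem,

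$$\Phi(A)=\max_{Y\in\mathcal Y}\big(\langle Y,A\rangle-S(Y)\big).$$

So $\Psi(G)$ is the supremum over $\mathcal W_K\times\mathcal Y$ of

$$U_{W,Y}=\langle W\circ Y,G\rangle-S(Y).$$

With independent copies $G^1,G^2,G^3$ of $G$, define

$$V_{W,Y}=\sqrt3\langle Y,G^1\rangle-S(Y)+\sqrt3\sum_j\delta_j\langle W_j,G^2_j\rangle+\sqrt3\sum_j\delta_j\langle\mathbf 1,G_j^3\rangle .$$

The two processes have equal means. On every edge,

$$\begin{aligned}
|W_{ij}Y_{ij}-W'_{ij}Y'_{ij}|&\le|Y_{ij}-Y'_{ij}|+\delta'_j|W_{ij}-W'_{ij}|\\
&\le|Y_{ij}-Y'_{ij}|+|\delta_jW_{ij}-\delta'_jW'_{ij}|+|\delta_j-\delta'_j| .
\end{aligned}$$

Squaring and summing shows that the increments of $V$ dominate those of $U$. Moreover, Cauchy–Schwarz and the definition of $\mathcal W_K$ give

$$\sum_j\delta_j\langle W_j,G_j^2\rangle\le\Big(\sum_j\frac{\langle W_j,G^2_j\rangle^2}{d_j}\Big)^{1/2}\le\sqrt K\,\|G^2\|_{\rm co}.$$

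The last sum in $V$ is at most $\|G^3\|_{\rm co}$ for the same reason. Sudakov–Fernique, (7) and (8) now yield

$$\mathbb E\Psi(G)\le\sqrt{3\pi}+\sqrt3(\sqrt K+1)\frac\tau{\sqrt6}\le\sqrt{3\pi}+\sqrt{2K}\,\tau .$$

Since $\tau\ge10$ and $\operatorname{Var}\Psi(G)\le\pi/2$, we conclude that $\mathbb E\Psi(G)^2\le4K\tau^2$. □
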